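# The dimension-free generalization gap of constrained empirical risk minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the solution of a convex learning problem whose constraints are estimated from data satisfies those constraints on the underlying distribution. Without constraints, regularized empirical risk minimization generalizes at a rate independent of the dimension because it is stable. With constraints it loses this stability, and the available guarantees rely on the metric entropy, VC dimension, or Rademacher complexity of the hypothesis class. We show that no such quantity is needed. Using Lagrangian duality, we prove that the empirical solution generalizes on the objective and on all $m$ constraints at essentially the best known unconstrained rate, with $\log(1/\delta)$ replaced by $\log(m/\delta)$. The bound requires no smoothness and allows unbounded losses. When the constraints are regularized together with the objective, it depends on the multipliers only through an iterated logarithm. It extends to the empirical dual of sufficiently rich non-convex parameterizations, whatever their size. An example shows that without regularization, one constraint already forces order $d/\epsilon^2$ samples in dimension $d$.

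## 1. Introduction

Empirical risk minimization (ERM), called sample average approximation in stochastic programming, replaces expectations by averages and solves the resulting problem. Its classical justification is uniform convergence. For general convex Lipschitz losses, however, uniform convergence requires a number of samples that grows with the dimension [1, 2]. Adding a strongly convex regularizer removes this dependence, because it makes the solution insensitive to individual samples [1, 3]. The resulting high-probability bounds were sharpened in [4, 5] and recently freed of extra logarithms in [6]. Liu and Tong [7] obtained entropy-free bounds without a uniform Lipschitz constant.

These results assume that the feasible set is known. Requirements on fairness, risk, or resource use are themselves expectations and must be estimated from the same data. Finite-sample guarantees for the solution of such constrained problems involve covering numbers [8], localized metric entropy [9], the VC dimension [10, 11], or Rademacher complexities [11, 12]. The entropy-free bounds of [13] concern only the optimal value. Whether *constrained* ERM matches the entropy-free rate of unconstrained ERM has, to our knowledge, remained open. Liu and Tong identify uncertain constraints as a setting that entropy bounds cover and theirs do not [7, Section 2].

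The question can be avoided by changing the estimator. Dimension-free rates are available for stochastic approximation [14] and for sequences of regularized saddle-point problems solved on fresh batches [15]. One can also regularize the dual variables, which gives stability and a bound on a weak duality gap in expectation [16]. None of these results describes the point returned when the constrained empirical problem is handed to a solver.

The obstacle is that this point is not stable enough. With regularization weight $\mu$, replacing one of $N$ samples can move it by $1/\sqrt{\mu N}$, compared with $1/(\mu N)$ in the unconstrained case. Balancing this against the regularization bias gives only the rate $N^{-1/3}$. Fixing the multipliers restores stability, but a union bound over their values multiplies the sample size by the number of constraints $m$.

In this work, we prove that regularized constrained ERM nevertheless attains the rate $\sqrt{\log(m/\delta)/N}$ in both feasibility and optimality, up to an iterated logarithm added to $\log(m/\delta)$. We start from the idea of Chamon, Paternain, Calvo-Fullana, and Ribeiro [10], who study a constrained learning problem through its Lagrangian and use saddle-point inequalities to compare it with a perturbed convex program. Their perturbation comes from the parameterization, and they handle sampling by uniform convergence. We treat resampling as a perturbation too.

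The argument has two steps. We first bound the *parameterization gap*, showing that the empirical dual of a rich parameterization returns a point close to the solution of the convex empirical problem (Section 3). We then bound the *empirical gap* of that solution (Section 4). This second step is the main contribution. It combines the saddle-point comparison with a one-sided version of a fixed-point counting argument from [6]. Theorem 1 joins the two steps, and Section 6 shows that regularization cannot be omitted.

## 2. Constrained empirical risk minimization

Let $\mathcal F$ be a closed convex subset of a Banach space and let $z$ have an unknown distribution $\mathcal D$. Given losses $\ell_0,\dots,\ell_m$, write $F_i(\phi)=\mathbb E[\ell_i(\phi,z)]$. We wish to solve

$$
P^\star=\min_{\phi\in\mathcal F}\ F_0(\phi)\quad\text{subject to}\quad F_i(\phi)\le c_i,\quad i=1,\dots,m. \tag{P-CSL}
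$$

We assume that it has a solution $\phi^\star$, but not that it is strictly feasible. From independent samples $z_1,\dots,z_N\sim\mathcal D$, form $\hat F_i(\phi)=\frac1N\sum_n\ell_i(\phi,z_n)$ and solve

$$
\min_{\phi\in\mathcal F}\ \hat F_0(\phi)+r_0(\phi)\quad\text{subject to}\quad \hat F_i(\phi)+r_i(\phi)\le \hat c_i,\quad i=1,\dots,m. \tag{P-ERM}
$$

The thresholds $\hat c_i$ and the continuous regularizers $r_i\ge0$, which may be zero, are chosen before seeing the data. All events below are assumed measurable.

**A.1** Each $\ell_i(\cdot,z)$ is convex. There are functions $L_i,B_i$ and constants $L,B>0$ with $\mathbb E[L_i(z)^2]\le L^2$ and $\mathbb E[B_i(z)^2]\le B^2$ such that, for all $\phi,\phi'\in\mathcal F$,

$$
|\ell_i(\phi,z)-\ell_i(\phi',z)|\le L_i(z)\|\phi-\phi'\|,\qquad |\ell_i(\phi,z)|\le B_i(z).
$$

**A.2** For some $\mu>0$ and $0\le\kappa\le\mu$, the function $\ell_0(\cdot,z)+r_0$ is $\mu$-strongly convex and the functions $\ell_i(\cdot,z)+r_i$, $i\ge1$, are $\kappa$-strongly convex.

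Here $g$ is $\alpha$-strongly convex if $g(t\phi+(1-t)\phi')\le tg(\phi)+(1-t)g(\phi')-\frac\alpha2t(1-t)\|\phi-\phi'\|^2$ for $t\in[0,1]$. The case $\kappa=0$ is that of ordinary convex constraints.

As in [9], we handle heavy tails by also using the moments of the sample.

**Definition 1.** A sample is *regular* if $\frac1N\sum_nL_i(z_n)^2\le L^2$ and $\frac1N\sum_nB_i(z_n)^2\le B^2$ for all $i$. We denote by $\delta_N$ the probability that it is not regular.

For $B$-bounded, $L$-Lipschitz losses, $\delta_N=0$. More generally, if $L^2$ and $B^2$ are at least twice the corresponding second moments, then $\delta_N\to0$. The decay is exponential when the $L_i$ and $B_i$ are sub-Gaussian.

The Lagrangian of (P-ERM) is

$$
\mathcal L(\phi,\lambda)=\hat F_0(\phi)+r_0(\phi)+\sum_{i=1}^m\lambda_i\big[\hat F_i(\phi)+r_i(\phi)-\hat c_i\big],\qquad\lambda\in\mathbb R^m_+ .
$$

A pair $(\hat\phi,\hat\lambda)$ is a *saddle point* if $\mathcal L(\hat\phi,\lambda)\le\mathcal L(\hat\phi,\hat\lambda)\le\mathcal L(\phi,\hat\lambda)$ for all $\phi\in\mathcal F$ and $\lambda\in\mathbb R_+^m$. In that case $\hat\phi$ is the unique solution of (P-ERM). Since $\hat\phi$ minimizes the strongly convex function $\mathcal L(\cdot,\hat\lambda)$,

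$$
\mathcal L(\phi,\hat\lambda)-\mathcal L(\hat\phi,\lambda)\ \ge\ \frac{\mu+\kappa\|\hat\lambda\|_1}{2}\,\|\phi-\hat\phi\|^2\qquad\text{for all }\phi,\lambda. \tag{1}
$$

Both gaps are governed by the normalized curvature

$$
\bar\mu(\lambda)=\frac{\mu+\kappa\|\lambda\|_1}{1+\|\lambda\|_1},
$$

which equals $\mu$ for every $\lambda$ when $\kappa=\mu$.

## 3. The parameterization gap

In practice, $\mathcal F$ is often replaced by a parameterized class $\mathcal P\subseteq\mathcal F$ that need not be convex. We measure its richness through the empirical risks.

**Definition 2.** The class $\mathcal P$ is a *$\nu$-parameterization* if for each $\phi\in\mathcal F$ there is $f\in\mathcal P$ with $\hat F_i(f)+r_i(f)\le\hat F_i(\phi)+r_i(\phi)+\nu$ for $i=0,\dots,m$.

For instance, if the $r_i$ are $L$-Lipschitz and the sample is regular, any $\nu/(2L)$-net of $\mathcal F$ is a $\nu$-parameterization. Following [10], consider the empirical dual

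$$
\hat D=\max_{\lambda\in\mathbb R_+^m}\ \min_{f\in\mathcal P}\ \mathcal L(f,\lambda). \tag{D-ERM}
$$

We say that $(\hat f,\tilde\lambda)$ solves (D-ERM) if $\tilde\lambda$ attains the maximum and $\hat f$ is any minimizer of $\mathcal L(\cdot,\tilde\lambda)$ over $\mathcal P$.

**Proposition 1.** *Under A.2, let $\mathcal P$ be a $\nu$-parameterization and $(\hat\phi,\hat\lambda)$ a saddle point of (P-ERM). Every solution $(\hat f,\tilde\lambda)$ of (D-ERM) satisfies*

$$
\|\hat f-\hat\phi\|\le\sqrt{8\nu/\bar\mu(\tilde\lambda)}.
$$

*Proof.* See Appendix A.

The closest result is that of Elenter, Chamon, and Ribeiro [17]; see also [18]. The bound in [17] requires smooth losses and linearly independent constraint gradients, and it contains a factor $\sqrt m$. Proposition 1 avoids all three, which matters here because $m$ may be exponentially large.

Since the $F_i$ are $L$-Lipschitz, it now suffices to control the risks of the single point $\hat\phi$. This point does not depend on $\mathcal P$.

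## 4. The empirical gap

We first show why stability is inadequate. Let $\mathcal F=[-1,1]^2$, let $\bar z$ be the mean of an even number $N$ of signs, and set $a=\sqrt{\mu/N}$ with $4/N\le\mu\le1$. Consider

$$
\min_{x,y}\ y+\tfrac\mu2(x^2+y^2)\quad\text{subject to}\quad \bar z+ax\le y,\quad -\bar z-ax\le y .
$$

At the optimum, $y=|\bar z+ax|$. If $\bar z=0$, the solution has $x=0$. If $\bar z=2/N$, the objective is increasing in $x$ for $x>-a/\mu$, so the solution has $x\le-1/\sqrt{\mu N}$. One sample thus moves the solution by at least $1/\sqrt{\mu N}$. Nevertheless, the generalization gap behaves as if this displacement were $1/(\mu N)$.

**Proposition 2.** *Assume A.1 and A.2 and let $\delta\in(0,1)$. With probability at least $1-\delta-\delta_N$, the sample is regular and every saddle point $(\hat\phi,\hat\lambda)$ of (P-ERM) satisfies*

$$
\max_{0\le i\le m}\big|F_i(\hat\phi)-\hat F_i(\hat\phi)\big|\ \le\ \frac{1152\,L^2\,t}{\bar\mu(\hat\lambda)\,N}+23B\sqrt{\frac tN}, \tag{2}
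$$

*where $t=\log\frac{8(m+1)}\delta+2\log\big(2+\log_2(1+\|\hat\lambda\|_1)\big)$.*

*Proof.* See Appendix B.

For $m=0$ and bounded Lipschitz losses, (2) has the same order as the logarithm-free stability bound of [6]. The constraints therefore add only $\log m$ and an iterated logarithm to $t$, and replace $\mu$ by $\bar\mu(\hat\lambda)$. The bound is two-sided, covers inactive constraints, and can be evaluated once (P-ERM) has been solved.

The reason it holds is that the effect of the multipliers, although large, has a definite sign. Adding (1) for two different samples shows that whenever the solution moves a long way, the multipliers shift toward the constraints whose empirical values went up. This effect outweighs the change in any Lipschitz loss. We can therefore prove concentration for $\pm2\ell_i$ *minus the normalized Lagrangian loss*. The Lagrangian loss is a weighted average of the $\ell_j$, so its gap is at most the largest individual gap, and the factor 2 absorbs it.

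## 5. The generalization gap

Suppose that $\Omega:\mathcal F\to[0,R^2]$ is continuous and $1$-strongly convex. On a ball of radius $R$ in a Hilbert space of any dimension, $\Omega(\phi)=\|\phi\|^2/2$ qualifies. We add the same multiple of $\Omega$ to the objective and to each constraint, as is done for computational reasons in proximal methods [19]. Propositions 1 and 2 then give our main result.

**Theorem 1.** *Assume A.1, let $0<\epsilon\le B$ and $\delta\in(0,1)$, and set $r_i=\epsilon\,\Omega/R^2$ for $0\le i\le m$ and $\hat c_i=c_i+3\epsilon$. Suppose that*

$$
N\ \ge\ \frac{2304\,(L^2R^2+B^2)}{\epsilon^2}\left[\log\frac{16(m+1)}{\delta}+2\log\Big(4+\log_2\frac B\epsilon\Big)\right]. \tag{3}
$$

*Then the following hold with probability at least $1-\delta-\delta_N$.*

*(i) Problem (P-ERM) has a unique solution $\hat\phi$, and*

$$
F_0(\hat\phi)\le P^\star+3\epsilon,\qquad F_i(\hat\phi)\le c_i+4\epsilon,\quad i=1,\dots,m.
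$$

*(ii) For every $\nu$-parameterization with $\nu\le\epsilon^3/(8L^2R^2)$, every solution $(\hat f,\tilde\lambda)$ of (D-ERM) satisfies*

$$
F_0(\hat f)\le P^\star+4\epsilon,\qquad F_i(\hat f)\le c_i+5\epsilon,\quad i=1,\dots,m.
$$

*Proof.* See Appendix C.

Part (i) answers the question of the introduction. On a ball in $\mathbb R^d$, the bounds of [8, 9] require order $(d+\log(m/\delta))/\epsilon^2$ samples or more in the worst case. Condition (3) removes $d$, and it involves no Slater margin or bound on the multipliers.

Part (ii) concerns the trade-off in [10], where a richer parameterization lowers the approximation error but raises the VC dimension. For parameterizations contained in $\mathcal F$, regularization removes this trade-off, since the same sample serves all of them.

Exact feasibility follows by applying the theorem with $c_i-5\epsilon$ in place of $c_i$. If this tightened statistical problem has a saddle point with multiplier $\lambda^\dagger$, evaluating its Lagrangian at $\phi^\star$ shows, as in [10], that the additional cost is at most $5\epsilon\|\lambda^\dagger\|_1$.

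## 6. An example without regularization

For unconstrained convex Lipschitz problems on the unit ball of $\mathbb R^d$, unregularized ERM needs only $\tilde O(d/\epsilon+1/\epsilon^2)$ samples [20], fewer than uniform convergence does. This advantage disappears with a single constraint.

**Proposition 3.** *Let $d\ge32$, $N\ge576d$, and $\beta=\frac1{144}\sqrt{d/N}$. There is an instance of (P-CSL) in the Euclidean unit ball of $\mathbb R^d$, with $m=1$ and convex, $2$-Lipschitz losses bounded by $1$, such that:*

- *some $\phi\in\mathcal F$ has $F_1(\phi)\le c_1-0.49$;*
- *for $r_0=r_1=0$ and any $\hat c_1\ge c_1-\beta$, with probability at least $1/2$, (P-ERM) has a unique solution $\hat\phi$ and $F_1(\hat\phi)=c_1+\beta$.*

*Proof.* See Appendix D.

Tightening the threshold by more than $\beta$ does not help in the worst case, since it costs more than $\beta$ in the problem $\min\{-\phi:\phi\le c_1\}$ on $[-1,1]$. Unregularized constrained ERM thus has worst-case error of order at least $\sqrt{d/N}$, whereas the error in Theorem 1 does not depend on $d$.

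## 7. Conclusion

We have shown that regularized constrained ERM generalizes at essentially the unconstrained rate, although neither uniform convergence nor uniform stability yields that rate. Duality supplies the missing control, because the saddle-point inequalities fix the direction in which the multipliers respond to the data. The guarantee passes to rich non-convex parameterizations and fails without regularization. We do not know whether the iterated logarithm in (2) and (3) can be removed.

## Appendix A. Proof of Proposition 1

By the optimality of $\tilde\lambda$, the inclusion $\mathcal P\subseteq\mathcal F$, and the saddle-point inequalities,

$$
\mathcal L(\hat f,\tilde\lambda)=\hat D\ge\inf_{f\in\mathcal P}\mathcal L(f,\hat\lambda)\ge\mathcal L(\hat\phi,\hat\lambda)\ge\mathcal L(\hat\phi,\tilde\lambda).
$$

Strong convexity at the midpoint $\psi=(\hat f+\hat\phi)/2\in\mathcal F$ therefore gives

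$$
\mathcal L(\psi,\tilde\lambda)\le\hat D-\tfrac18(\mu+\kappa\|\tilde\lambda\|_1)\|\hat f-\hat\phi\|^2 .
$$

By Definition 2, some $f\in\mathcal P$ satisfies $\mathcal L(f,\tilde\lambda)\le\mathcal L(\psi,\tilde\lambda)+(1+\|\tilde\lambda\|_1)\nu$. Since $\mathcal L(f,\tilde\lambda)\ge\hat D$, the claim follows. ∎

## Appendix B. Proof of Proposition 2

We need an exponential inequality on the cube. The idea of reading an exponential moment as the expected number of fixed points of a random map is due to Nguyen-Cung and Nguyen [6], who assume two-sided bounded differences. The following lemma assumes only a one-sided condition and places no bound on $v$. For $g\in\mathbb R^N$ and $J\subseteq\{1,\dots,N\}$, write $g(J)=\sum_{n\in J}g_n$.

**Lemma 1.** *Let $A\subseteq\{-1,1\}^N$. To each $\sigma\in A$ assign $v^\sigma\in\mathbb R^N$ and $g^\sigma\in\mathbb R^N_+$ with $\|g^\sigma\|_2\le1$. Suppose that for all distinct $\sigma,\sigma'\in A$, with $J=\{n:\sigma_n\ne\sigma'_n\}$,*

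$$
\sum_{n\in J}\sigma_n\big(v^\sigma_n-v^{\sigma'}_n\big)\le\frac{g^\sigma(J)^2+g^{\sigma'}(J)^2}{9}. \tag{4}
$$

*Then*

$$
2^{-N}\sum_{\sigma\in A}\exp\Big(\langle\sigma,v^\sigma\rangle-\tfrac12\|v^\sigma\|_2^2\Big)\le2 .
$$

*Proof.* Let $U_1,\dots,U_N$ be independent with the symmetric logistic law $\Pr(U_n>u)=1/(1+e^{2u})$, and set $Y^\sigma_n=\sigma_n(U_n+v_n^\sigma)$. Call $\sigma\in A$ *fixed* if $Y_n^\sigma>0$ for all $n$. Call it *isolated* if $Y^\sigma(J)>g^\sigma(J)^2/9$ for all nonempty $J$. Isolated points are fixed.

At most one point is isolated. Indeed, $Y_n^\sigma+Y_n^{\sigma'}=\sigma_n(v_n^\sigma-v_n^{\sigma'})$ whenever $\sigma_n\neq\sigma_n'$, so two isolated points would contradict (4). Also, since $\cosh x\le e^{x^2/2}$,

$$
\Pr(\sigma\text{ fixed})=\prod_n\frac{e^{\sigma_nv_n^\sigma}}{2\cosh v_n^\sigma}\ge2^{-N}\exp\Big(\langle\sigma,v^\sigma\rangle-\tfrac12\|v^\sigma\|_2^2\Big).
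$$

It therefore suffices to show that $\Pr(\sigma\text{ isolated}\mid\sigma\text{ fixed})\ge1/2$.

Drop the superscript $\sigma$. Given that $\sigma$ is fixed, the $Y_n$ are independent, and for $y\ge0$,

$$
\Pr(Y_n>y\mid Y_n>0)=\frac{1+e^{-2\sigma_nv_n}}{1+e^{2y-2\sigma_nv_n}}\ge e^{-2y}.
$$

Isolation is an increasing event in $Y$. We may thus take each $Y_n$ to be the first arrival of a Poisson process $\Pi_n$ of rate 2, with the processes independent.

The process $W(u)=\sum_ng_n\Pi_n(g_nu)$ has stationary, independent, nonnegative increments, and $\mathbb E\,W(u)\le2u$. Running averages of i.i.d. nonnegative variables form a reverse martingale. Doob's maximal inequality hence gives, for every $h>0$,

$$
\Pr\Big(\sup_{j\ge1}\frac{W(jh)}{jh}>4\Big)\le\frac12 .
$$

Let $h\downarrow0$ along powers of $1/2$ and use right-continuity. With probability at least $1/2$, we get $W(u)\le4u$ for all $u>0$. On this event, for every $J$,

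$$
Y(J)\ge\int_0^\infty\sum_{n\in J}g_n\mathbf 1\{Y_n>g_nu\}\,du\ge\int_0^\infty\big(g(J)-4u\big)_+\,du=\frac{g(J)^2}8 .
$$

Since $Y(J)>0$ almost surely for nonempty $J$, the point $\sigma$ is isolated. ∎

We now prove the proposition. Fix an integer $k\ge0$, and say that a saddle point has *level $k$* if $2^k\le1+\|\hat\lambda\|_1<2^{k+1}$. Define

$$
\gamma=\frac{\mu+\kappa(2^k-1)}{2^{k+1}},\qquad t_k=\log\frac{8(m+1)(k+2)^2}{\delta},\qquad \eta=\frac{576L^2t_k}{\gamma N}+17B\sqrt{\frac{t_k}N}.
$$

Let $\mathcal B_k$ be the event that the sample is regular and has a saddle point of level $k$ with

$$
\Delta:=\max_i|\hat F_i(\hat\phi)-F_i(\hat\phi)|>\eta+6B/\sqrt N .
$$

The function $\bar\mu$ is nonincreasing in $\|\lambda\|_1$, so at level $k$ we have $\gamma\ge\bar\mu(\hat\lambda)/2$. We also have $1\le t_k\le t$. Hence $\eta+6B/\sqrt N$ is at most the right-hand side of (2). As $\sum_{k\ge0}(k+2)^{-2}<1$, it suffices to prove

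$$
\Pr(\mathcal B_k)\le8(m+1)e^{-t_k}. \tag{5}
$$

**Step 1: subtracting the Lagrangian.** For a saddle point $(\phi,\lambda)$ of level $k$, let $p=(1,\lambda)/2^{k+1}\in\mathbb R_+^{m+1}$, so that $\|p\|_1\le1$. Given $i\in\{0,\dots,m\}$ and $a\in\{-2,2\}$, set

$$
h(z)=a\,\ell_i(\phi,z)-\sum_{j=0}^mp_j\ell_j(\phi,z),\qquad G(z)=L_i(z)+\sum_{j=0}^mp_jL_j(z).
$$

Let $z_1',\dots,z_N'$ be an independent second sample. Let $E_{i,a}$ be the event that the first sample has a saddle point of level $k$ for which

$$
\begin{gathered}
\sum_n\big(h(z_n)-h(z_n')\big)\ge N\eta,\\
\sum_n\big(h(z_n)-h(z_n')\big)^2\le144B^2N,\qquad \sum_n\big(G(z_n)+G(z_n')\big)^2\le64L^2N .
\end{gathered} \tag{6}
$$

Condition on a first sample in $\mathcal B_k$ and take a saddle point $(\phi,\lambda)$ that witnesses it. Choose $i$ and $a$ so that $a(\hat F_i(\phi)-F_i(\phi))=2\Delta$. Then

$$
\frac1N\sum_nh(z_n)-\mathbb E\,h(z)\ge2\Delta-\|p\|_1\Delta\ge\Delta>\eta+6B/\sqrt N .
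$$

By Minkowski's inequality, the root mean squares of $h$ and $G$ are at most $3B$ and $2L$, both under $\mathcal D$ and on the first sample. By Chebyshev's inequality, the mean of $h$ on the second sample exceeds $\mathbb E\,h+6B/\sqrt N$ with probability at most $1/4$. By Markov's inequality, the root mean squares of $h$ and $G$ on the second sample exceed $9B$ and $6L$ with probability at most $1/9$ each. Outside these three events, (6) holds. Therefore

$$
\Pr(\mathcal B_k)\le2\sum_{i,a}\Pr(E_{i,a}). \tag{7}
$$

**Step 2: comparing two saddle points.** Fix $i$ and $a$, and condition on $2N$ independent draws $z_n^{+},z_n^{-}$. For $\sigma\in\{-1,1\}^N$, use $(z_n^{\sigma_n})_n$ as the first sample and $(z_n^{-\sigma_n})_n$ as the second. Let $A$ be the set of $\sigma$ for which $E_{i,a}$ occurs. By exchangeability, $\Pr(E_{i,a})=\mathbb E[2^{-N}|A|]$. For each $\sigma\in A$, select a saddle point of level $k$ satisfying (6).

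Define vectors $d_n(\phi),M_n\in\mathbb R^{m+1}$ by

$$
d_{n,j}(\phi)=\frac{\ell_j(\phi,z_n^+)-\ell_j(\phi,z_n^-)}2,\qquad M_{n,j}=\frac{L_j(z_n^+)+L_j(z_n^-)}2 .
$$

Each $d_{n,j}$ is $M_{n,j}$-Lipschitz.

Take distinct $\sigma,\sigma'\in A$, differing on the set $J$. Denote their Lagrangians by $\mathcal L,\mathcal L'$, their saddle points by $(\phi,\lambda),(\phi',\lambda')$, and their normalized multipliers by $p,p'$. Put $\rho=\|\phi-\phi'\|$. Applying (1) to each sample gives

$$
\mathcal L(\phi',\lambda)-\mathcal L(\phi,\lambda')\ge2^k\gamma\rho^2,\qquad \mathcal L'(\phi,\lambda')-\mathcal L'(\phi',\lambda)\ge2^k\gamma\rho^2 .
$$

Add these inequalities. The regularizers, the thresholds, and the samples outside $J$ cancel. After multiplying by $N/2^{k+2}$, what remains is

$$
\sum_{n\in J}\sigma_n\big[\langle p,d_n(\phi')\rangle-\langle p',d_n(\phi)\rangle\big]\ge\frac{N\gamma\rho^2}2 .
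$$

Using the Lipschitz bounds to exchange $\phi$ and $\phi'$, we obtain

$$
\sum_{n\in J}\sigma_n\big[\langle p,d_n(\phi)\rangle-\langle p',d_n(\phi')\rangle\big]\ge\frac{N\gamma\rho^2}2-\rho\sum_{n\in J}\langle p+p',M_n\rangle . \tag{8}
$$

**Step 3: applying the lemma.** Let $s=\min\{\gamma/(144L^2),\ \eta/(72B^2)\}$. For $\sigma\in A$, define

$$
v_n^\sigma=s\big[a\,d_{n,i}(\phi)-\langle p,d_n(\phi)\rangle\big],\qquad w^\sigma_n=M_{n,i}+\langle p,M_n\rangle,\qquad g^\sigma=\frac{w^\sigma}{4L\sqrt N}.
$$

Equivalently, $v_n^\sigma=s[h(z_n^+)-h(z_n^-)]/2$ and $w_n^\sigma=[G(z_n^+)+G(z_n^-)]/2$. Thus (6) states that

$$
\langle\sigma,v^\sigma\rangle\ge\frac{sN\eta}2,\qquad\|v^\sigma\|_2^2\le36s^2B^2N,\qquad\|g^\sigma\|_2\le1 .
$$

By (8) and the bound $|a|\,|d_{n,i}(\phi)-d_{n,i}(\phi')|\le2M_{n,i}\rho$,

$$
\begin{aligned}
\sum_{n\in J}\sigma_n(v_n^\sigma-v_n^{\sigma'})
&\le s\Big[\rho\big(w^\sigma(J)+w^{\sigma'}(J)\big)-\frac{N\gamma\rho^2}2\Big]\\
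&\le\frac{s\,\big(w^\sigma(J)+w^{\sigma'}(J)\big)^2}{2N\gamma}
\le\frac{16sL^2}{\gamma}\big[g^\sigma(J)^2+g^{\sigma'}(J)^2\big].
\end{aligned}
$$

Since $16sL^2/\gamma\le1/9$, condition (4) holds. Lemma 1 gives

$$
2^{-N}|A|\le2\exp\big(-sN\eta/2+18s^2B^2N\big)\le2\exp(-sN\eta/4).
$$

Finally,

$$
\frac{sN\eta}4=\min\Big\{\frac{\gamma N\eta}{576L^2},\ \frac{N\eta^2}{288B^2}\Big\}\ge t_k .
$$

Hence $\Pr(E_{i,a})\le2e^{-t_k}$. Summing over the $2(m+1)$ pairs $(i,a)$ in (7) proves (5). ∎

## Appendix C. Proof of Theorem 1

Assumption A.2 holds with $\mu=\kappa=\epsilon/R^2$, so $\bar\mu\equiv\epsilon/R^2$. Moreover, $0\le r_i\le\epsilon$, and $|\hat F_i|\le B$ on regular samples. Let $T$ be the bracket in (3). Whenever $t\le T$, condition (3) makes each term on the right of (2) at most $\epsilon/2$.

We apply Proposition 2 twice with confidence parameter $\delta/2$. Both applications share the same regularity event, so their conclusions hold together with probability at least $1-\delta-\delta_N$.

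First apply it to the one-point class $\{\phi^\star\}$ with all thresholds equal to $B+\epsilon$. On regular samples $(\phi^\star,0)$ is a saddle point of that problem, so

$$
|\hat F_i(\phi^\star)-F_i(\phi^\star)|\le\epsilon,\qquad i=0,\dots,m. \tag{9}
$$

It follows that $\hat F_i(\phi^\star)+r_i(\phi^\star)\le\hat c_i-\epsilon$ for $i\geq1$, so (P-ERM) is strictly feasible. Its feasible set is closed and convex. Its objective is continuous, bounded below, and strongly convex, so minimizing sequences are Cauchy and converge to a unique solution $\hat\phi$.

Every solution of a strictly feasible convex program is part of a saddle point of the Lagrangian [21, Section 8.3]. For such a pair $(\hat\phi,\hat\lambda)$,

$$
-B\le\mathcal L(\hat\phi,0)\le\mathcal L(\phi^\star,\hat\lambda)\le B+\epsilon-\epsilon\|\hat\lambda\|_1 .
$$

Thus $1+\|\hat\lambda\|_1\le4B/\epsilon$, which gives $t\le T$.

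The second application, to (P-ERM) itself, now yields $|F_i(\hat\phi)-\hat F_i(\hat\phi)|\le\epsilon$ for all $i$. For $i\ge1$, this gives $F_i(\hat\phi)\le\hat c_i+\epsilon=c_i+4\epsilon$. For the objective, the optimality of $\hat\phi$ and (9) give

$$
F_0(\hat\phi)\le\hat F_0(\hat\phi)+r_0(\hat\phi)+\epsilon\le\hat F_0(\phi^\star)+r_0(\phi^\star)+\epsilon\le P^\star+3\epsilon .
$$

This proves (i). For (ii), Proposition 1 gives $\|\hat f-\hat\phi\|\le R\sqrt{8\nu/\epsilon}\le\epsilon/L$, and each $F_i$ is $L$-Lipschitz. ∎

## Appendix D. Proof of Proposition 3

The constraint below adapts Feldman's construction [2]. We pair it with a linear objective that steers ERM to a point where the constraint is underestimated.

Let $z$ be uniform on $\{-1,1\}^d$, let $\bar z$ be the sample mean, and put $\alpha=\sqrt{d/N}\le1/24$. Let $V$ be a maximal set of unit vectors with pairwise inner products at most $1/2$. A volume comparison gives $|V|\le3^d$. By maximality, every unit vector has inner product greater than $1/2$ with some $v\in V$. In particular, $0$ belongs to $\mathcal F:=\operatorname{conv}V$. After a generic rotation of $V$, the numbers $\langle v,\bar z\rangle$, $v\in V$, are distinct for each of the finitely many nonzero values of $\bar z$.

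Let $\chi(x)$ be the projection of $x$ onto $[-8,8]$. Set $c_1=\frac12-\beta$ and

$$
\ell_0(\phi,z)=\frac{\langle\phi,z\rangle}{\sqrt d},\qquad\ell_1(\phi,z)=\max_{v\in V}\Big(\frac12+\frac{\chi(\langle v,z\rangle)}{16}\Big)\big(2\langle v,\phi\rangle-1\big)_+ .
$$

These losses are convex, $2$-Lipschitz, and bounded by $1$, and $F_1(0)=0\le c_1-0.49$. For $v\in V$ we have $\ell_1(v,z)=\frac12+\chi(\langle v,z\rangle)/16$, so $F_1(v)=\frac12=c_1+\beta$ by symmetry.

The variable $\|\bar z\|_2^2$ has mean $\alpha^2$ and variance at most $2d/N^2$. With probability at least $1-8/d$, it is therefore at least $\alpha^2/2$. In that case $\hat F_0$ has a unique minimizer over $\mathcal F$, which is a point $\hat v\in V$ with

$$
\langle\hat v,\bar z\rangle\le-\|\bar z\|_2/2\le-0.35\,\alpha .
$$

It remains to control the truncation. For $v\in V$, the variable $\xi_v=\chi(\langle v,z\rangle)-\langle v,z\rangle$ is symmetric, and

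$$
\mathbb E[\cosh\xi_v]-1\le\mathbb E\,e^{|\langle v,z\rangle|-8}\le2e^{-7.5}\le\frac1{576}.
$$

For $0\le\theta\le1$ we have $\cosh(\theta x)-1\le\theta^2(\cosh x-1)$, and hence $\mathbb E\,e^{\theta\xi_v}\le e^{\theta^2/576}$. Chernoff's bound with $\theta=24\alpha$ shows that the sample mean of $\xi_v$ exceeds $\alpha/8$ with probability at most $e^{-2d}$.

A union bound over $V$ now shows that, with probability at least $1-8/d-(3/e^2)^d\ge1/2$,

$$
\hat F_1(\hat v)\le\frac12-\frac{(0.35-0.125)\,\alpha}{16}\le\frac12-\frac{\alpha}{72}=c_1-\beta\le\hat c_1 .
$$

Then $\hat v$ is feasible for (P-ERM) and is its unique solution, while $F_1(\hat v)=c_1+\beta$. ∎

## References

[1] S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan, "Learnability, stability and uniform convergence," *JMLR*, 2010.

[2] V. Feldman, "Generalization of ERM in stochastic convex optimization: The dimension strikes back," *NeurIPS*, 2016.

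[3] O. Bousquet and A. Elisseeff, "Stability and generalization," *JMLR*, 2002.

[4] V. Feldman and J. Vondrák, "High probability generalization bounds for uniformly stable algorithms with nearly optimal rate," *COLT*, 2019.

[5] O. Bousquet, Y. Klochkov, and N. Zhivotovskiy, "Sharper bounds for uniformly stable algorithms," *COLT*, 2020.

[6] T. Nguyen-Cung and B. T. Nguyen, "Logarithmic-free moment and generalization bounds for uniformly stable algorithms," arXiv:2608.09870, 2026.

[7] H. Liu and J. Tong, "Metric entropy-free sample complexity bounds for sample average approximation in convex stochastic programming," arXiv:2401.00664.

[8] W. Wang and S. Ahmed, "Sample average approximation of expected value constrained stochastic programs," *Operations Research Letters*, 2008.

[9] R. I. Oliveira and P. Thompson, "Sample average approximation with heavier tails II: Localization in stochastic convex optimization and persistence results for the Lasso," arXiv:1711.04734.

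[10] L. F. O. Chamon, S. Paternain, M. Calvo-Fullana, and A. Ribeiro, "The empirical duality gap of constrained statistical learning," *ICASSP*, 2020.

[11] L. F. O. Chamon, S. Paternain, M. Calvo-Fullana, and A. Ribeiro, "Constrained learning with non-convex losses," *IEEE Transactions on Information Theory*, 2023.

[12] H. S. Rahimi, S. Pougkakiotis, and D. Kalogerias, "Constrained learning with universally learnable concept classes," arXiv:2608.08414, 2026.

[13] V. Guigues, A. Juditsky, and A. Nemirovski, "Non-asymptotic confidence bounds for the optimal value of a stochastic program," *Optimization Methods and Software*, 2017.

[14] G. Lan and Z. Zhou, "Algorithms for stochastic optimization with function or expectation constraints," *Computational Optimization and Applications*, 2020.

[15] R. Bassily, C. Guzmán, and M. Menart, "Private algorithms for stochastic saddle points and variational inequalities: Beyond Euclidean geometry," arXiv:2411.05198, 2024.

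[16] J. Zhang, M. Hong, M. Wang, and S. Zhang, "Generalization bounds for stochastic saddle point problems," *AISTATS*, 2021.

[17] J. Elenter, L. F. O. Chamon, and A. Ribeiro, "Near-optimal solutions of constrained learning problems," *ICLR*, 2024.

[18] I. Boero, J. Nixon, and A. Ribeiro, "Learning samples importance: Parameterizing dual variables in everywhere learning," arXiv:2609.36310, 2026.

[19] D. Boob, Q. Deng, and G. Lan, "Stochastic first-order methods for convex and nonconvex functional constrained optimization," *Mathematical Programming*, 2023.

[20] D. Carmon, R. Livni, and A. Yehudayoff, "The sample complexity of ERMs in stochastic convex optimization," *AISTATS*, 2024.

[21] D. G. Luenberger, *Optimization by Vector Space Methods*, Wiley, 1969.
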